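# Contrasting Signal and Noise Bounds Generalization in Nonconvex Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Teng et al. (2023) proposed that a model-algorithm pair generalizes when it fits real labels quickly and random labels slowly. Their nonconvex guarantee needs injected Langevin noise and assumes that the risk on real data is controlled by the risk on pure noise. We prove a form of their principle for unperturbed gradient descent and multi-pass SGD, on smooth models of any architecture and under any data distribution. The bound concerns the network produced by a single run and uses no additional data. Its signal term is controlled by the area under the training curve. Its noise term measures how well random labels are fit from checkpoints of the run. Each sharp direction is charged once per checkpoint, whereas the deterministic PAC-Bayes bound charges it at every step. The accumulated nonconvexity enters quadratically, whereas stability bounds are exponential in it. A lower bound shows that checkpoints are necessary and that the quadratic dependence on their number cannot be improved.

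## 1. Introduction

Can the test error of a network be controlled by watching it train? Teng et al. (2023) compare training on the real labels with training on random labels. Their measure, REF Complexity, is the degree of fitting noise divided by the degree of fitting signal. Its correlation with test accuracy on CIFAR-10 is $-0.988$.

The theory behind this observation is incomplete. The nonconvex theorem of Teng et al. requires Gaussian noise in every update and restricts the number of parameters. It also assumes that the excess risk splits into a signal part and a dominant noise part. That assumption supplies the very link between the two runs that one would like to explain. We therefore ask: *does fitting signal fast and noise slowly imply generalization for ordinary nonconvex training?*

Three existing approaches come close.

- **Stability analysis** pays exponentially for the negative curvature accumulated along the run.
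- **Langevin analysis** avoids this cost, but degenerates as the injected noise vanishes.
- **Deterministic PAC-Bayes analysis** needs no noise, but pays for the Hessian trace at every step.

None of them captures the fact that noise fitting *saturates*. A model with $k$ active directions fits at most a $k/n$ fraction of the noise, however sharp these directions are and however long it trains.

We obtain a bound with this saturation. We cut the run into $N$ stages and contrast signal with noise in each. Up to logarithms and a factor that depends on derivatives of the model,

$$
\text{test error}\;\lesssim\;\text{training error}+\frac{\text{area under the training curve}}{n}+N\sum_{\text{stages}}\Big(\substack{\text{fraction of real labels}\\ \text{that are fit slowly}}+\substack{\text{fraction of noise}\\ \text{that is fit quickly}}\Big). \tag{1}
$$

The tangent kernel may change completely over the run.

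Our contributions are as follows.

1. We define Contrast Complexity and prove a precise form of (1) for smooth nonconvex models (Theorem 4.3). It holds with high probability, simultaneously for all stopping times.
2. For the square and logistic losses, we bound $N$ by the area under the training curve (Corollaries 4.4 and 4.5). The logistic bound can remain informative after the model has had time to memorize noise, a case that Teng et al. leave open.
3. We show that no single noise run can replace the sum in (1), and that the factor $N$ in Theorem 4.3 is necessary (Theorem 5.1).

## 2. Related Work

**Algorithmic stability.** Hardt et al. (2016) relate generalization to training time. For neural networks, Richards & Kuzborskij (2021) and Taheri & Thrampoulidis (2024) bound negative curvature by the training residuals. They take the width large enough that nearby runs separate only by a constant factor. We use their observation within each stage, but allow exponential separation over the whole run.

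**PAC-Bayesian measures.** The closest work is Clerico et al. (2025), who track the density of the random initialization along the run. Duvenaud et al. (2016) track its entropy in the same way. Our signal term is the complexity term of Clerico et al. with the Gauss-Newton matrix deleted, and our task is to justify that deletion. Other bounds use Langevin noise (Li et al., 2020; Harel et al., 2025) or robustness to weight perturbations (Dziugaite & Roy, 2017; Lemire Paquin et al., 2026). Like Neu et al. (2021), we add noise only in the analysis. Its magnitude enters our bound logarithmically.

**Distinguishing signal and noise.** Effective dimension governs early-stopped kernel methods (Raskutti et al., 2014). Oymak et al. (2019) separate fast and slow directions for networks near their initial linearization. Kharel et al. (2026) use an effective dimension at local minimizers of nonlinear least squares, with fixed inputs and random responses. We treat random inputs and finite training times.

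**Predicting generalization errors.** For linear predictors, the risk can be estimated along the trajectory (Patil et al., 2024; Bellec & Tan, 2024). Wild refitting bounds the excess risk by retraining on randomized residuals (Wainwright, 2025; Hu & Simchi-Levi, 2026).

**Proof techniques.** The injectivity statement in Lemma A.2 is a relative of the squeezing property for dissipative equations (Eden et al., 1994). The idea of paying for contraction by recording a few coordinates comes from the thermodynamics of feedback (Sagawa & Ueda, 2010). The final change of measure follows the disintegrated PAC-Bayes method (Blanchard & Fleuret, 2007; Catoni, 2007).

## 3. Preliminaries

### 3.1. Basic Notations

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. All balls are closed.

**Data and model.** The dataset $\mathcal D=\{(x_i,y_i)\}_{i\in[n]}$ consists of $n\ge8$ independent samples from an arbitrary distribution $\mathcal P$. The real-valued model $f(x;\theta)$ is $C^3$ in $\theta\in\mathbb R^p$. Write $f_i(\theta)=f(x_i;\theta)$. The tangent kernel is the matrix $K(\theta)_{ij}=\frac1n\nabla f_i(\theta)^\top\nabla f_j(\theta)$.

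**Loss.** The training loss $\ell(u,y)$ is $C^2$ in $u$ and satisfies
$$0\le\ell''(u,y)\le q(u,y)\le1,$$
where $q$ is monotone and 1-Lipschitz in $u$. For the square loss $\frac12(u-y)^2$ we take $q=1$. For the logistic loss $\log(1+e^{-yu})$ with $y=\pm1$ we take $q=|\ell'|$, which is at most $\ell$. The functions $\ell_i(\theta)$, $\ell_i'(\theta)$ and $q_i(\theta)$ are evaluated at $(f_i(\theta),y_i)$.

**Error.** Performance is measured by a function $\mathrm{err}(\theta;x,y)\in[0,1]$. Its means under $\mathcal P$ and $\mathcal D$ are $\mathcal E(\theta)$ and $\mathcal E_n(\theta)$.

**Algorithm.** The initialization $\theta_0$ has a fixed positive density $\pi$, such as a Gaussian. Training follows
$$
\theta_{t+1}=\theta_t-\sum_{i\in[n]}a_{t,i}\,\ell_i'(\theta_t)\nabla f_i(\theta_t),\qquad a_{t,i}\ge0. \tag{2}
$$
The step size is $\eta_t=\sum_ia_{t,i}$, and the training time is $\tau=\sum_{t<T}\eta_t$. The schedule $a$ may be random and may depend on $\mathcal D$, provided that $(\mathcal D,a)$ is independent of $\theta_0$. This covers gradient descent (GD) and minibatch SGD in any order.

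Let $A_t(\theta)$ be the matrix with rows $\sqrt{a_{t,i}}\,\nabla f_i(\theta)^\top$. The Jacobian of step $t$ is $I-G_t-R_t$, where
$$
G_t=\sum_ia_{t,i}\,\ell_i''\,\nabla f_i\nabla f_i^\top,\qquad R_t=\sum_ia_{t,i}\,\ell_i'\,\nabla^2f_i .
$$
The matrix $R_t$ vanishes with the residuals. For the square loss, the Gauss-Newton matrix $G_t$ does not.

### 3.2. Deterministic PAC-Bayes Bounds

Let $\mathrm{kl}(u\|v)$ be the relative entropy between Bernoulli distributions.

**Proposition 3.1** (from Maurer (2004)). *For every fixed $\theta$,* $\mathbb E_{\mathcal D}\exp\big(n\,\mathrm{kl}(\mathcal E_n(\theta)\|\mathcal E(\theta))\big)\le2\sqrt n$.

For comparison, suppose that $\|G_t+R_t\|\le1/2$ everywhere. Clerico et al. (2025) show that for fixed $T$, with probability at least $1-\delta$,
$$
n\,\mathrm{kl}\big(\mathcal E_n(\theta_T)\|\mathcal E(\theta_T)\big)\le\log\frac{\pi(\theta_0)}{\pi(\theta_T)}-\sum_{t<T}\log\det(I-G_t-R_t)+O\Big(\log\frac n\delta\Big). \tag{3}
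$$
For the square loss, the right side keeps growing linearly in $T$ after training has converged.

## 4. Bounding Generalization via Contrast Complexity

We define the measure in Section 4.1 and state the main theorem in Section 4.2. Sections 4.3 and 4.4 specialize it to the two standard losses.

### 4.1. Contrast Complexity

**Fitting noise.** Start from weights $\theta$ and replace the labels by $f_i(\theta)+\alpha\xi_i$, with independent random signs $\xi_i$. Run gradient flow on the square loss for time $h$. As $\alpha\to0$, the residual divided by $-\alpha$ tends to $e^{-hK(\theta)}\xi$. The expected fraction of the loss that is removed therefore tends to
$$
\nu(\theta,h)=1-\tfrac1n\operatorname{tr}e^{-2hK(\theta)}.
$$
This is the numerator of REF Complexity, measured from $\theta$ with noise of small amplitude.

**Fitting signal.** A *stage* is an interval of steps $W=\{s,\dots,s'-1\}$, and its *checkpoint* is $\theta_{s'}$. Define
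$$
h_{W,i}=n\sum_{t\in W}a_{t,i}\,q_i(\theta_t),\qquad H_W=\frac1n\sum_ih_{W,i},\qquad \mathcal A_W=\sum_{t\in W}\sum_ia_{t,i}|\ell_i'(\theta_t)|.
$$
For GD on the square loss, $h_{W,i}$ is the duration of the stage. For the logistic loss, it is at most the area under the loss curve of example $i$, so it measures how long that label takes to fit.

**Definition 4.1** (Contrast Complexity). The contrast of a stage is
$$
\mathcal T_W=\min_{h\ge0}\Big\{\frac{\#\{i:h_{W,i}>h\}}{n}+\nu(\theta_{s'},h)\Big\}.
$$
The Contrast Complexity of a run with stages $W_1,\dots,W_N$ is $\mathcal T=\sum_{j\in[N]}(\mathcal T_{W_j}+1/n)$.

Thus $\mathcal T_W$ is small when some time $h$ suffices for most real labels but fits little noise. The length of a stage is limited by the nonlinearity of the model.

**Definition 4.2** (Regular stage). The stage $W$ is *regular* if there are $D>0$ and $\beta\ge0$ such that:

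- (a) $\|\theta_t-\theta_{s'}\|\le D$ for $s\le t\le s'$;
- (b) on the ball of radius $5D$ around $\theta_{s'}$, we have $\|A_t\|\le1$ for $t\in W$, and $\|\nabla^2f_i\|\le\beta$ for every example used in $W$;
- (c) $\beta\mathcal A_W\le1/64$ and $\beta D\sqrt{H_W}\le1/64$.

For GD, $\|A_t\|\le1$ is the usual step size condition $\eta\|K\|\le1$. The definition places no restriction on how much the model changes over many stages.

### 4.2. SGD under Nonconvex Regimes

**Settings.** Consider a run divided into regular stages. We call $B$ a *size bound* if it is at least each of the following:

- $n$, $p$, $T$, $\tau$, and the numbers $D$ and $1/D$ of every stage;
- $|\ell_i'|$ and the operator norms of the first three derivatives of every $f_i$, on the balls in Definition 4.2;
- the Lipschitz constants of $\log\pi$ and of all the functions $\mathrm{err}(\cdot;x,y)$, on the last ball.

Only $\log B$ enters the bound. Define the *signal term*
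$$
\mathcal S=\log\frac{\pi(\theta_0)}{\pi(\theta_T)}-\sum_{t<T}\log\det\big(I-R_t(\theta_t)\big).
$$

**Theorem 4.3** (Nonconvex, with SGD). *There is an absolute constant $c$ such that, for any $\delta\in(0,1)$, the following holds with probability at least $1-\delta$ over $(\mathcal D,a,\theta_0)$. For every $T\ge1$, every division of the first $T$ steps into $N$ regular stages, and every size bound $B$, the number*
$$
\mathcal C=\frac{\mathcal S+\log(1/\delta)}{n}+c\,(N+\log B)\,\mathcal T
$$
*is nonnegative, and*
$$
|\mathcal E(\theta_T)-\mathcal E_n(\theta_T)|\le\sqrt{2\,\mathcal E_n(\theta_T)\,\mathcal C}+3\,\mathcal C .
$$

**About the signal term.** Suppose that $\pi=\mathcal N(0,I)$, and let $\rho_t=\sum_ia_{t,i}|\ell_i'(\theta_t)|$. Appendix B shows that
$$
\mathcal S\le b\sum_{t<T}\rho_t,\qquad b=\max_{t,i}\Big\{\big|\operatorname{tr}\nabla^2f_i-\theta_t^\top\nabla f_i\big|+\rho_t\big(\tfrac12\|\nabla f_i\|^2+\|\nabla^2f_i\|_F^2\big)\Big\}, \tag{4}
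$$
with derivatives evaluated at $\theta_t$. The second part of $b$ is proportional to the step size. For a model that is linear in each of $L$ blocks of weights, the first part equals $L|f_i|$. Unlike (3), the signal term stops growing when the residuals vanish.

**About the error function.** For classification, one can take a ramp loss whose margin is polynomially small in $n$. The margin enters only through $\log B$.

The proof has three steps. First, the start of a stage can be recovered from its end together with a few recorded coordinates, and their number is $O(1+n\mathcal T_W)$. Second, in the remaining coordinates the stage changes volume as if $G_t$ were absent, up to a logarithmic error of the same order. Third, we join the stages with very small virtual perturbations. Since the perturbations cost only the logarithm of their size, exponential separation of runs costs only a factor $N$. The full proof is in Appendix A.

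### 4.3. GD under the Square Loss

**Settings.** Let $a_{t,i}=\eta/n$ and $\pi=\mathcal N(0,I)$. Let $r_t$ be the largest root-mean-square training residual over steps $t,\dots,T$. The area under the training curve is $\mathcal A=\eta\sum_{t<T}r_t$. In both corollaries, $B$ is a size bound for the stages constructed in Appendix B, and $c'$ is an absolute constant.

**Corollary 4.4** (Square loss, with GD). *Suppose that $\eta\|K\|\le1$ and $\|\nabla^2f_i\|\le\beta$ on a convex set containing the balls of radius $5+10r_0\sqrt\tau$ around the iterates. Suppose also that $\eta\beta r_0\le1/128$. Then Theorem 4.3 applies with*
$$
\mathcal C\le\frac{b\mathcal A+\log(1/\delta)}{n}+c'(\beta\mathcal A+\log B)^2\Big(\max_{t\le T}\nu(\theta_t,\tau)+\frac1n\Big).
$$

Here $\mathcal A$ is small when the signal is fit quickly, and $\nu$ is small when noise is fit slowly. For a linear model, the whole run is one stage and $\nu\le1-\frac1n\operatorname{tr}(I-\eta K)^{2T}$. The right side is exactly the numerator of REF Complexity for random sign labels.

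**Comparison to existing bounds.** Consider a two-layer network of width $m$ with fixed output weights $\pm m^{-1/2}$, bounded inputs and an activation with bounded derivatives. Then $\beta=O(m^{-1/2})$ everywhere. The stability argument loses a factor $e^{O(\beta\mathcal A)}$, so it needs $m\gtrsim\mathcal A^2$ up to logarithms. Corollary 4.4 loses $1+\mathcal A^2/m$, up to logarithms, at every width.

Now suppose that the eigenvalues of $K$ are of order $\lambda j^{-\kappa}$ along the run, with $\kappa>1$. The Gauss-Newton part of (3) is of order $\lambda\tau$, which exceeds $n$ once $\lambda\tau\gtrsim n$. In contrast, $n\nu(\theta,h)=O((\lambda h)^{1/\kappa})$. Our noise term is therefore $\tilde O\big((N^2+N^{2-1/\kappa}(\lambda\tau)^{1/\kappa})/n\big)$. For polylogarithmic $N$, it stays small until $\lambda\tau$ is nearly $n^\kappa$.

### 4.4. SGD under the Logistic Loss

**Settings.** The schedule is arbitrary and $\pi=\mathcal N(0,I)$. Let $h_i=n\sum_{t<T}a_{t,i}\ell_i(\theta_t)$ be the area under the loss curve of example $i$, and let $\mathcal A=\frac1n\sum_ih_i$. Let $F\ge1$ bound all the logits $|f_i(\theta_t)|$ for $t\le T$.

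**Corollary 4.5** (Logistic loss, with SGD). *Suppose that $\|A_t\|\le1$ and $\|\nabla^2f_i\|\le\beta$ on a convex set containing the balls of radius $5+10\sqrt{F\mathcal A}$ around the iterates. Suppose also that $\eta_t\beta\sqrt F\le1/256$. Then Theorem 4.3 applies with*
$$
\mathcal C\le\frac{b\mathcal A+\log(1/\delta)}{n}+c'\big(\beta\sqrt F\mathcal A+\log B\big)^2\min_{h\ge0}\Big\{\frac{1+\#\{i:h_i>h\}}{n}+\max_{t\le T}\nu(\theta_t,h)\Big\}.
$$

**About memorization.** The practical form of REF Complexity degenerates to $0/0$ when training lasts long enough to fit both kinds of labels. Here the noise runs last only for the time $h$ that most real labels need, which may be far below $\tau$. The bound nevertheless concerns the final network.

## 5. Tightness

One might hope to replace $\mathcal T$ by a single noise run, or to remove the factor $N$. Neither is possible in the setting of Theorem 4.3.

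**Theorem 5.1** (Lower bound). *Let $M,k\ge1$ be integers with $Mk\le n/2$. For the square loss and $\pi=\mathcal N(0,I)$, there are a distribution, a smooth model, an error function and a data-dependent schedule such that, with probability $1-O(1/(Mk))$:*

- *(a) the run divides into at most $3M+2$ regular stages, with $B=n^{O(1)}$;*
- *(b) $\nu(\theta_t,h)\le(k+1)/n$ for all $t$ and $h$;*
- *(c) $\mathcal E_n(\theta_T)=0$ and $\mathcal E(\theta_T)\ge Mk/(4n)$;*
- *(d) $\mathcal S\le-M^2k/260$.*

Take $k=1$ and $M=\lfloor n/2\rfloor$. Then every noise run has $\nu\le2/n$ and the signal term is negative, yet the generalization gap is a constant. The model memorizes one example at a time and then hides the direction that it used.

For general $M$ and $k$, part (d) shows that the noise term must be at least of order $M^2k/n$ for $\mathcal C$ even to be nonnegative. By (a) and (b), ours is $O((M+\log n)Mk/n)$. The two orders agree when $M\ge\log n$. The construction is in Appendix C.

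## 6. Conclusion

We proved that fitting signal fast and noise slowly implies generalization for unperturbed nonconvex training, when noise fitting is measured at checkpoints of the real run.

The result has limits. It needs a smooth model, a Hessian bound near the trajectory and a stable step size. It does not cover ReLU kinks, momentum or the edge of stability. The signal term can be of order $p$ when all weights move by their initial scale. The absolute constant is large, so (3) can be better for short runs, and we make no claim about numerical values on benchmarks.

# Appendix

Appendix A proves Theorem 4.3. Appendix B proves (4) and the corollaries, and Appendix C proves Theorem 5.1.

We use the following fact twice. If $\|M-I\|\le1/2$ and $\|M'-I\|\le1/2$, then both determinants are positive and
$$
|\log\det M-\log\det M'|\le2\|M-M'\|_*. \tag{5}
$$
To see this, differentiate $\log\det$ along the segment from $M$ to $M'$, where every inverse has norm at most 2.

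## A. Proof of Theorem 4.3

Fix $(\mathcal D,a)$ and a stage $W$. Let $\Phi:\mathbb R^p\to\mathbb R^p$ be the composition of its steps. Fix a center $w$, a radius $\bar D$, a time $\bar h$ and a set $\mathcal I\subseteq[n]$. Let $\mathbb B$ be the ball of radius $\bar D$ around $w$. Let $\bar\beta$ be the maximum of $\|\nabla^2f_i\|$ over $\mathbb B$ and over the examples used in $W$.

If $\|A_t\|\le1$ fails on $\mathbb B$ for some $t\in W$, set $\mathcal G(w)=\emptyset$. Otherwise let $\mathcal G(w)$ be the closed set of starting points whose run through $W$ stays in $\mathbb B$ and satisfies
$$
\bar\beta\mathcal A_W\le\tfrac18,\qquad\bar\beta^2\bar D^2H_W\le\tfrac1{128},\qquad h_{W,i}\le\bar h\ \text{ for all } i\notin\mathcal I. \tag{6}
$$
Let $u(\theta)=\prod_{t\in W}\det(I-R_t)$, evaluated along the run that starts at $\theta$. Define
$$
d(w)=|\mathcal I|+\sum_{i\in[n]}\min\{1,\,2\bar h\lambda_i(K(w))\},
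$$
where the $\lambda_i$ are the eigenvalues. Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$. Lemma A.3 below shows that, for $\sigma\le\bar D$,
$$
\int_{\mathcal G(w)}\varphi_\sigma(w-\Phi(\theta))\,u(\theta)\,d\theta\le\exp\Big(\big(1500+64\log(\bar D/\sigma)\big)\big(1+d(w)\big)\Big). \tag{7}
$$

*Proof of Theorem 4.3.*

**Step 1: plans.** A *plan* $\mathsf P$ consists of a power of two $B\ge8$, a number $N\ge1$, and the following data for each $j\in[N]$:

- a stage end $t_j\le B$, where $0=t_0<t_1<\dots<t_N$;
- powers of two $\bar D_j\in[2/B,4B]$ and $\bar h_j\in[B^{-7},4B^2]$;
- a set $\mathcal I_j\subseteq[n]$.

Give the plan the weight $\delta_{\mathsf P}=\delta B^{-1}\prod_j(B^{-6}n^{-|\mathcal I_j|})$. There are at most $B^4$ choices of $(t_j,\bar D_j,\bar h_j)$, and $\sum_{\mathcal I}n^{-|\mathcal I|}\le e\le B$. Each stage therefore contributes total weight at most $1/B$, and $\sum_{\mathsf P}\delta_{\mathsf P}\le\delta$.

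**Step 2: an exponential moment.** Fix a plan, and set
$$
\zeta=B^{-10},\qquad\sigma=\frac{2^{-N}\zeta}{\sqrt{2NB}},\qquad\Lambda=1500+64\log(4B/\sigma)=O(N+\log B).
$$
Let $\Phi_j,\mathcal G_j,u_j,d_j$ be the objects defined above for stage $j$. Define a virtual run by
$$w_0=\theta_0,\qquad w_j=\Phi_j(w_{j-1})+\sigma\xi_j,$$
with independent standard Gaussian vectors $\xi_j$. Put
$$
\psi_j(\theta,w)=\mathbf 1\{\theta\in\mathcal G_j(w)\}\,u_j(\theta)\,e^{-\Lambda(1+d_j(w))}\ge0,
$$
$$
X=e^{n\,\mathrm{kl}(\mathcal E_n(w_N)\|\mathcal E(w_N))}\,\frac{\pi(w_N)}{\pi(w_0)}\prod_{j\in[N]}\psi_j(w_{j-1},w_j).
$$
Given $(\mathcal D,a)$, the density of $(w_0,\dots,w_N)$ is $\pi(w_0)\prod_j\varphi_\sigma(w_j-\Phi_j(w_{j-1}))$. By (7),
$$\int\varphi_\sigma(w-\Phi_j(\theta))\,\psi_j(\theta,w)\,d\theta\le1\qquad\text{for every }w.$$
Integrating out $w_0,\dots,w_{N-1}$ in that order gives
$$
\mathbb E[X\mid\mathcal D,a]\le\int e^{n\,\mathrm{kl}(\mathcal E_n(w)\|\mathcal E(w))}\pi(w)\,dw .
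$$
Proposition 3.1 yields $\mathbb EX\le2\sqrt n$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$
\mathbb E[X\mid\mathcal D,a,\theta_0]\le2\sqrt n/\delta_{\mathsf P}\qquad\text{for every plan }\mathsf P. \tag{8}
$$
We work on this event from now on.

**Step 3: choosing the plan.** Take any division into regular stages, with parameters $D_j$ and $\beta_j$, and any size bound $B$. Round $B$ up to a power of two. We may assume $\beta_j\le B$.

Let $h^{(j)}$ attain the minimum in Definition 4.1. We can take $h^{(j)}\le n\tau\le B^2$. Choose $\mathcal I_j=\{i:h_{W_j,i}>h^{(j)}\}$, and choose powers of two
$$
\bar D_j\in[2D_j,4D_j),\qquad\bar h_j\in\big[h^{(j)}+B^{-7},\,2(h^{(j)}+B^{-7})\big).
$$
Since $p\le B$, the event $\sum_j\|\xi_j\|^2\le2NB$ has probability at least $1/2$. By (8), it contains a realization with $X\le4\sqrt n/\delta_{\mathsf P}$. Fix this realization. Each perturbation $\sigma\xi_j$ has norm at most $2^{-N}\zeta$.

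**Step 4: the virtual run follows the real run.** We claim that $\|w_j-\theta_{t_j}\|\le(2^j-1)2^{-N}\zeta$, and that the two runs are always within distance $\zeta$.

We argue by induction over stages, and over steps within a stage. As long as the distance is at most $\zeta\le D_j/4$, both runs lie in the ball of Definition 4.2. There $\ell_i'$ and $q_i$ are $B$-Lipschitz. The partial sums defining $\mathcal A_W$ and $H_W$ thus differ between the runs by at most $B^2\zeta$. Those defining $h_{W,i}$ differ by at most $B^3\zeta=B^{-7}$.

In Lemma A.1 we therefore have $\sum_t\epsilon_t\le1/64+B^3\zeta\le1/8$. The distance at the next step is at most $e^{1/8}\le2$ times the distance at the start of the stage. That starting distance is below $\zeta/2$, so the induction continues. Adding the perturbation at the end of the stage proves the claim.

The virtual iterates of stage $j$ lie within $D_j+2\zeta\le\bar D_j$ of $w_j$. The ball of radius $\bar D_j$ around $w_j$ lies inside the ball of Definition 4.2, so $\bar\beta\le\beta_j$. The first and third conditions in (6) follow from the estimates above. For the second, the virtual run satisfies
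$$
\bar\beta^2\bar D_j^2H_W\le\frac{16}{64^2}+16B^6\zeta\le\frac1{128}.
$$
Hence $w_{j-1}\in\mathcal G_j(w_j)$ for every $j$.

**Step 5: returning to the real run.** The matrices $R_t$ of the two runs have norm at most $1/8$ and differ by at most $2\eta_tB^2\zeta$. By (5), the two values of $\sum_t\log\det(I-R_t)$ differ by at most $4B^4\zeta\le1$. Also $|\log\pi(w_N)-\log\pi(\theta_T)|\le1$.

Next, $\|K(w_j)-K(\theta_{t_j})\|\le2B^2\zeta$ and $\|K(w_j)\|\le B^2$. Weyl's inequality gives
$$
2\bar h_j\lambda_i(K(w_j))\le4h^{(j)}\lambda_i(K(\theta_{t_j}))+8B^4\zeta+4B^{-5}.
$$
The last two terms sum to at most $1/n$. Since $\min\{1,4x\}\le3(1-e^{-2x})$ for $x\ge0$, we obtain $1+d_j(w_j)\le3(1+n\mathcal T_{W_j})$.

Taking logarithms in $X\le4\sqrt n/\delta_{\mathsf P}$ now gives
$$
n\,\mathrm{kl}\big(\mathcal E_n(w_N)\|\mathcal E(w_N)\big)\le\mathcal S+2+3\Lambda n\mathcal T+\log\frac{4\sqrt n}{\delta}+\Big(7N+\sum_j|\mathcal I_j|\Big)\log B .
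$$
We have $N+\sum_j|\mathcal I_j|\le n\mathcal T$. For a large enough absolute constant $c$, the right side is thus at most $n\mathcal C-1$. In particular, $\mathcal C':=\mathcal C-1/n\ge0$.

The inequality $\mathrm{kl}(u\|v)\ge(u-v)^2/(2\max\{u,v\})$ shows that $\mathrm{kl}(u\|v)\le\mathcal C'$ implies $|u-v|\le\sqrt{2u\mathcal C'}+2\mathcal C'$. Each of the two errors changes by at most $B\zeta\le1/n$ between $w_N$ and $\theta_T$. Therefore
$$
|\mathcal E(\theta_T)-\mathcal E_n(\theta_T)|\le\sqrt{2\mathcal E_n(\theta_T)\mathcal C'}+\sqrt{2\mathcal C'/n}+2\mathcal C'+\frac2n\le\sqrt{2\mathcal E_n(\theta_T)\mathcal C}+3\mathcal C.\qquad\square
$$

**Lemma A.1** (Two runs). *Suppose that $\|A_t\|\le1$ and $\|\nabla^2f_i\|\le\beta$ on a ball, for the steps and examples of a stage starting at $s$. Let two runs $\theta_t,\theta_t'$ lie in this ball at times $s,\dots,v-1$. Put $\Delta_t=\theta_t-\theta_t'$ and*
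$$\epsilon_t=\frac\beta2\sum_ia_{t,i}\big(|\ell_i'(\theta_t)|+|\ell_i'(\theta_t')|\big).$$
*Then, for $s\le t<v$,*
$$
\Delta_{t+1}=(I-Z_t^\top Z_t)\Delta_t+e_t,\qquad\|Z_t\|\le1,\qquad\|e_t\|\le\epsilon_t\|\Delta_t\|. \tag{9}
$$
*Here $Z_t$ has rows $\sqrt{a_{t,i}c_{t,i}}\,g_{t,i}^\top$, where $g_{t,i}$ is the mean of $\nabla f_i$ on the segment between the runs and $0\le c_{t,i}\le q_i(\theta_t)+q_i(\theta_t')$. Moreover,*
$$
\|\Delta_v\|^2+\sum_{s\le t<v}\|Z_t\Delta_t\|^2\le\exp\Big(2\sum_{s\le t<v}\epsilon_t\Big)\|\Delta_s\|^2. \tag{10}
$$
*The same conclusions hold when $\theta_t'=\theta_t$ and $\Delta_t$ is a directional derivative of $\theta_t$ with respect to $\theta_s$.*

*Proof.* Let $c_{t,i}\in[0,1]$ be the mean of $\ell''(\cdot,y_i)$ between $f_i(\theta_t')$ and $f_i(\theta_t)$. The monotonicity of $q$ gives the stated bound on $c_{t,i}$. We have $\ell_i'(\theta_t)-\ell_i'(\theta_t')=c_{t,i}\,g_{t,i}^\top\Delta_t$. The difference between the two loss gradients on example $i$ is therefore
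$$
c_{t,i}\,g_{t,i}g_{t,i}^\top\Delta_t+\ell_i'(\theta_t)\big(\nabla f_i(\theta_t)-g_{t,i}\big)-\ell_i'(\theta_t')\big(\nabla f_i(\theta_t')-g_{t,i}\big).
$$
Each difference in large parentheses has norm at most $\beta\|\Delta_t\|/2$. The matrix $Z_t$ is a diagonal contraction times an average of values of $A_t$, so $\|Z_t\|\le1$. This proves (9). For a directional derivative, (9) holds with $Z_t^\top Z_t=G_t$ and $e_t=-R_t\Delta_t$.

Since $\|Z_t\|\le1$, we have $\|(I-Z_t^\top Z_t)\Delta_t\|^2\le\|\Delta_t\|^2-\|Z_t\Delta_t\|^2$. Thus
$$\|\Delta_{t+1}\|^2+\|Z_t\Delta_t\|^2\le(1+\epsilon_t)^2\|\Delta_t\|^2,$$
and (10) follows by induction. $\square$

**Lemma A.2** (Inverting a stage). *Write $d=d(w)$. There is an orthogonal projection $\Pi$ of rank $k\le64d$ with the following property. For $\Pi^\perp=I-\Pi$, the map*
$$
\Psi(\theta)=\Pi\theta+\Pi^\perp\Phi(\theta)
$$
*is injective on $\mathcal G(w)$, and on that set its Jacobian satisfies $\det\nabla\Psi(\theta)\ge e^{-1500(1+d)}u(\theta)>0$.*

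*Proof.* Let $\bar G=\frac{2\bar h}n\sum_i\nabla f_i(w)\nabla f_i(w)^\top$. Its nonzero eigenvalues are those of $2\bar hK(w)$. Let $\Pi$ project onto the span of the vectors $\nabla f_i(w)$ for $i\in\mathcal I$ and the eigenvectors of $\bar G$ with eigenvalue above $1/64$. Then
$$
k\le64d,\qquad\|\Pi^\perp\bar G\Pi^\perp\|\le1/64,\qquad\operatorname{tr}(\Pi^\perp\bar G\Pi^\perp)\le d.
$$

**Injectivity.** Apply Lemma A.1 to two runs that start in $\mathcal G(w)$. By (6), $\sum_t\epsilon_t\le1/8$. Write $\gamma=e^{1/8}$.

Stack the matrices $Z_t$ vertically into $\mathbf Z$. Obtain $\mathbf Z_0$ from $\mathbf Z$ by replacing each $g_{t,i}$ with $\nabla f_i(w)$. The second condition in (6), applied to both runs, gives
$$
\|\mathbf Z-\mathbf Z_0\|_F^2\le\bar\beta^2\bar D^2\sum_{t,i}a_{t,i}c_{t,i}\le\frac1{64}.
$$
For $i\in\mathcal I$ we have $\Pi^\perp\nabla f_i(w)=0$. For $i\notin\mathcal I$ we have $\sum_ta_{t,i}c_{t,i}\le2\bar h/n$. Hence $\Pi^\perp\mathbf Z_0^\top\mathbf Z_0\Pi^\perp\preceq\Pi^\perp\bar G\Pi^\perp$, and so
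$$
\|\mathbf Z\Pi^\perp\|\le\tfrac14,\qquad\|\mathbf Z\Pi^\perp\|_F\le\sqrt d+\tfrac18. \tag{11}
$$
Sum (9) over the stage and use (10) and (11):
$$
\|\Pi^\perp(\Delta_{s'}-\Delta_s)\|\le\|\mathbf Z\Pi^\perp\|\Big(\sum_t\|Z_t\Delta_t\|^2\Big)^{1/2}+\sum_t\|e_t\|\le\frac{3\gamma}8\|\Delta_s\|\le\frac12\|\Delta_s\|. \tag{12}
$$
The two values of $\Psi$ differ by $\Delta_s+\Pi^\perp(\Delta_{s'}-\Delta_s)$, which is nonzero when $\Delta_s\ne0$.

**Comparison of Jacobians.** Now fix one run that starts in $\mathcal G(w)$, so that $Z_t^\top Z_t=G_t$ and $\|R_t\|\le\epsilon_t$. Starting from $J_s=U_s=I$, define
$$
J_{t+1}=(I-Z_t^\top Z_t-R_t)J_t,\qquad U_{t+1}=(I-R_t)U_t .
$$
Then $J_{s'}=\nabla\Phi(\theta)$ and $\det U_{s'}=u(\theta)$. Estimates (10) to (12) also apply to directional derivatives. Together with $\sum_t\epsilon_t\le1/8$, they give
$$
\|J_t\|\le\gamma,\qquad\|\Pi^\perp(J_{s'}-I)\|\le\tfrac12,\qquad\|U_t-I\|\le\gamma-1.
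$$
Set $E_t=J_t-U_t$ and $V_t=Z_tJ_t$, and define
$$
\mu=\max_{s\le t\le s'}\|E_t\|_*,\qquad\omega^2=\sum_{t\in W}\|V_t\|_F^2,\qquad m^2=k+\|\mathbf Z\Pi^\perp\|_F^2 .
$$
By (11), $m^2\le66(1+d)$. Also $\|Z_t\|_F\le m$, because $\|Z_t\Pi\|_F^2\le k$. We bound $\mu$ and $\omega$ in terms of each other.

First, $E_{t+1}=E_t-Z_t^\top V_t-R_tE_t$. Summing and using $\|AB\|_*\le\|A\|_F\|B\|_F$ gives $\|\Pi^\perp E_t\|_*\le m\omega+\mu/8$. Since $\Pi$ has rank $k$, we also have $\|\Pi E_t\|_*\le2\gamma k$. Hence
$$
\mu\le\tfrac87(2\gamma m^2+m\omega)\le2.6\,m^2+1.15\,m\omega. \tag{13}
$$

Second, expanding $J_{t+1}=(I-R_t)J_t-Z_t^\top V_t$ gives
$$
\|J_{t+1}\|_F^2\le\|(I-R_t)J_t\|_F^2-\|V_t\|_F^2+2\langle Z_tR_tJ_t,V_t\rangle .
$$
The last term is at most $2\gamma\epsilon_tm\omega$. Let $Q_t=J_tJ_t^\top-U_tU_t^\top=E_tJ_t^\top+U_tE_t^\top$, so that $\|Q_t\|_*\le2\gamma\mu$. Subtracting $\|U_{t+1}\|_F^2$ from both sides yields
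$$
\operatorname{tr}Q_{t+1}\le\operatorname{tr}Q_t+2\gamma\mu(2\epsilon_t+\epsilon_t^2)-\|V_t\|_F^2+2\gamma\epsilon_tm\omega .
$$
We sum over $t$, using $Q_s=0$ and $|\operatorname{tr}Q_{s'}|\le2\gamma\mu$:
$$
\omega^2\le2\gamma\big(1+\tfrac14+\tfrac1{64}\big)\mu+\tfrac\gamma4m\omega\le3\mu+0.3\,m\omega. \tag{14}
$$
Together, (13) and (14) give $\omega^2\le7.8\,m^2+3.75\,m\omega$. Thus $\omega\le6m$ and $\mu\le10m^2$.

**The determinant.** Both $\nabla\Psi=I+\Pi^\perp(J_{s'}-I)$ and $U_{s'}$ lie within $1/2$ of $I$. Their difference is $\Pi^\perp E_{s'}-\Pi(U_{s'}-I)$, whose nuclear norm is at most $\mu+k\le11m^2$. By (5), their log determinants differ by at most $22m^2\le1500(1+d)$. $\square$

**Lemma A.3** (Volume of a preimage). *Inequality (7) holds for $\sigma\le\bar D$.*

*Proof.* Let $\varphi_\sigma^\perp$ be the centered Gaussian density with variance $\sigma^2$ on the range of $\Pi^\perp$. Since $\Pi^\perp\Phi=\Pi^\perp\Psi$,
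$$
\varphi_\sigma(w-\Phi(\theta))\le(\sqrt{2\pi}\,\sigma)^{-k}\,\varphi_\sigma^\perp\big(\Pi^\perp(w-\Psi(\theta))\big).
$$
By Lemma A.2, we may bound $u$ by $e^{1500(1+d)}\det\nabla\Psi$ and change variables to $z=\Psi(\theta)$. The component $\Pi z=\Pi\theta$ lies within $\bar D$ of $\Pi w$, in a set of $k$-dimensional volume at most $(2\bar D)^k$. The integral over $\Pi^\perp z$ is at most 1. The left side of (7) is therefore at most $e^{1500(1+d)}(\bar D/\sigma)^k$, and $k\le64d$. $\square$

## B. Proofs of Equation (4) and Corollaries 4.4 and 4.5

*Proof of (4).* In a regular stage, $R_t$ is symmetric with norm at most $1/64$. Hence $-\log\det(I-R_t)\le\operatorname{tr}R_t+\|R_t\|_F^2$. Expanding $\frac12\|\theta_{t+1}\|^2-\frac12\|\theta_t\|^2$ with (2), we see that step $t$ contributes to $\mathcal S$ at most
$$
\sum_ia_{t,i}\ell_i'\big(\operatorname{tr}\nabla^2f_i-\theta_t^\top\nabla f_i\big)+\tfrac12\|\theta_{t+1}-\theta_t\|^2+\|R_t\|_F^2 .
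$$
By Cauchy-Schwarz, the last two terms sum to at most $\rho_t\sum_ia_{t,i}|\ell_i'|\big(\frac12\|\nabla f_i\|^2+\|\nabla^2f_i\|_F^2\big)$. $\square$

**Diameter of a stage.** Let the diameter $\Delta$ of $\{\theta_s,\dots,\theta_{s'}\}$ be attained at times $u\le v$. Taylor expansion at $\theta_t$ gives
$$\big|\nabla f_i(\theta_t)^\top(\theta_v-\theta_u)\big|\le|f_i(\theta_v)-f_i(\theta_u)|+\beta\Delta^2 .$$
Sum the updates (2) from $u$ to $v-1$ and take the inner product with $\theta_v-\theta_u$. If $\beta\mathcal A_W\le1/2$, the term $\beta\mathcal A_W\Delta^2$ can be absorbed, which leaves
$$
\Delta^2\le2\sum_{t\in W}\sum_ia_{t,i}|\ell_i'(\theta_t)|\,|f_i(\theta_v)-f_i(\theta_u)|. \tag{15}
$$
In both proofs we take $D=\max\{\Delta,(1+64\beta\sqrt\tau)^{-1}\}$. The second entry keeps $1/D$ polynomially bounded. It satisfies condition (c) of Definition 4.2 automatically, because $H_W\le\tau$.

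*Proof of Corollary 4.4.* Here $H_W=\eta|W|$ and $\mathcal A_W\le r_sH_W$. Suppose that $\beta r_sH_W\le1/128$. Then (15) and Cauchy-Schwarz give $\Delta\le2r_s\sqrt{H_W}$, so the stage is regular.

Choose each stage as long as this inequality allows. One step is always allowed, since $\eta\beta r_0\le1/128$. Every stage except the last then has $\beta r_sH_W>1/256$. These stages are of two kinds.

- If $r_{s'}\ge r_s/2$, the stage contributes more than $1/(512\beta)$ to $\mathcal A$. There are at most $512\beta\mathcal A$ such stages.
- Otherwise $r$ halves during the stage. Its starting value exceeds $1/(256\beta\tau)\ge r_0/(2T)$, so there are at most $1+\log_2(2T)$ such stages.

Thus $N\le2+512\beta\mathcal A+\log_2(2T)$. Choosing $h=\tau$ in Definition 4.1 gives $\mathcal T_W\le\max_t\nu(\theta_t,\tau)$. Finally, $\sum_t\rho_t\le\mathcal A$, so (4) completes the proof. $\square$

*Proof of Corollary 4.5.* Here $H_W=\mathcal A_W$. Suppose that $\beta\sqrt F\mathcal A_W\le1/128$. Then (15) gives $\Delta\le2\sqrt{F\mathcal A_W}$, so the stage is regular.

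Again choose each stage as long as possible. One step adds at most $\eta_t$ to $\mathcal A_W$, so every stage except the last has $\beta\sqrt F\mathcal A_W>1/256$. Since $|\ell'|\le\ell$, we have $\sum_t\rho_t\le\mathcal A$ and $h_{W,i}\le h_i$. Hence $N\le1+256\beta\sqrt F\mathcal A$, and each $\mathcal T_W+1/n$ is at most the minimum in the statement. Equation (4) completes the proof. $\square$

## C. Proof of Theorem 5.1

**Distribution and model.** Let $m=Mk$ and $\theta=(u,v_1,\dots,v_m)$. Each input $x\in[m]$ has probability $1/n$ and label 0, and belongs to block $j(x)=\lceil x/k\rceil$. The remaining probability is divided equally among three auxiliary examples: $(\mathsf c,0)$, $(\mathsf c,(M+1)n)$ and $(\mathsf e,1)$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1/4,1/4]$ and vanishes outside $(-1/2,1/2)$. Define
$$
f(\mathsf c;\theta)=u,\qquad f(\mathsf e;\theta)=\tfrac12\sum_{x\in[m]}v_x^2\,\chi(n^2v_x),
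$$
$$
f(x;\theta)=\chi\big(u/n-j(x)\big)\,v_x+\chi(u/n)\big(1-\chi(n^2v_x)\big),\qquad x\in[m].
$$
The error is $\min\{1,|f(x;\theta)|\}$ for $x\in[m]$, and zero on the auxiliary examples.

**A likely event.** Let $m'$ be the number of elements of $[m]$ that occur in $\mathcal D$. Each element is absent with probability $(1-1/n)^n\in[0.34,0.37]$, and these events are negatively correlated. By Chebyshev's inequality, $m/4\le m'\le3m/4$ with probability $1-O(1/m)$.

With probability $1-O(1/n)$, all three auxiliary examples occur, $\|\theta_0\|\le n/20$, and every initial $|v_x|$ is at least $n^{-2}$. We assume all these events.

**Schedule.** Every step uses one example.

1. Take a step of size 1 on $(\mathsf c,0)$. This sets $u=0$.
2. For $j=1,\dots,M$, take a step of size $1/(M+2-j)$ on $(\mathsf c,(M+1)n)$, which sets $u=jn$. Then take a step of size 1 on each distinct observed input $x$ in block $j$, which sets $v_x=0$.
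3. Take another step of size 1 on $(\mathsf c,0)$.
4. Take $M$ steps of size $1/64$ on $(\mathsf e,1)$. The gradient vanishes, so the weights do not move.

**Part (a).** Each of the $M+2$ steps on $\mathsf c$ is a regular stage with $\beta=0$ and $D=n^2$. The steps on one block form a regular stage with $\beta=0$ and $D=n/20$, since $f(x;\theta)=v_x$ on the relevant ball. Each step on $\mathsf e$ is a regular stage with $\beta=1$ and $D=n^{-2}/20$. All quantities in the size bound are polynomial in $n$.

**Part (b).** At every iterate, each $v_x$ is either zero or at least $n^{-2}$ in absolute value. The only nonzero gradients of the model are therefore those at $\mathsf c$ and at the inputs of at most one block. Hence $\operatorname{rank}K\le k+1$.

**Part (c).** At the end, $f(x;\theta_T)$ is 0 for observed $x$ and 1 for unobserved $x$. The training error is zero, and the test error is $(m-m')/n\ge m/(4n)$.

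**Part (d).** We have $\|\theta_T\|\le\|\theta_0\|$, and $R_t=0$ before the last $M$ steps. In each of these steps, $-64R_t$ is the projection onto the $m'$ coordinates with $v_x=0$. Therefore
$$\mathcal S\le-Mm'\log(65/64)\le-M^2k/260.\qquad\square$$
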